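# The Worst-Case Memory of Online Bayesian Experimental Design in Mixing, Lipschitz, Finite-Alphabet State-Space Models Is exp(Θ((log T)^{2/3}))

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Bayesian experimental design (BED) aims to choose experiments from a summary of the past whose size does not grow with the horizon $T$. We determine how large this summary must be in the worst case. We consider time-homogeneous state-space models with finitely many designs and outcomes, transition densities bounded above and below, observation probabilities bounded below, and Lipschitz dependence on a $d$-dimensional parameter. With computation unrestricted, the answer is $\exp(\Theta(d^{1/3}(\log T)^{2/3}))$ bits, which is more than any power of $\log T$ and less than any power of $T$. For every such model and all large $T$, a recursive summary of this size supports design within $1/T$ of the optimal total information. Conversely, for each $\gamma>0$ we construct one such model in which, at infinitely many horizons, greedy design collects at least $(1-\gamma)\frac d2\log T$ nats, close to the maximum possible. At those horizons, every algorithm with at most $\exp(c_\gamma d^{1/3}(\log T)^{2/3})$ bits collects at most $\gamma\log T$ nats.

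## 1. Introduction

Sequential BED selects each experiment by its expected information gain (EIG) about a parameter $\theta$. The EIG depends on the posterior, so a long-running experiment must retain something about its past. If designs and outcomes take finitely many values and outcomes are conditionally independent, a table of counts is sufficient and occupies $O(\log T)$ bits. A latent state generally destroys this sufficient statistic.

Pérez-Vieites et al. (2025) address partially observed systems with BAD-PODS, which estimates the EIG using a nested particle filter (NPF). Their goal is linear cost and constant memory in the horizon. Their consistency theorem fixes the time and lets the particle numbers grow. It leaves open whether this method, or any other, can guarantee good designs over long horizons with small memory.

We answer this question in a setting that appears favorable: the dynamics do not change over time, the state is forgotten exponentially fast, and the parameter may be a scalar.

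**Contributions.** For the models of Assumptions 2.1–2.3, we give (i) a *recursive summary* of $\exp(O(d^{1/3}(\log T)^{2/3}))$ bits that recovers the posterior and the EIG on every history; (ii) a *matching lower bound* for all online algorithms, valid for one fixed model along an infinite sequence of horizons; and (iii) examples in which falling below this memory forfeits *almost all* of the attainable information. The bounds match up to the constant in the exponent. They concern storage, and we make no claim about running time.

## 2. Background

### 2.1. State-Space Models (SSMs)

The parameter has prior $\pi_0$ on a compact set $\Theta\subset[0,1]^d$, with the supremum norm. The initial state is independent of $\theta$. Under design $\xi_t\in\Omega$,
$$x_t\sim f(\cdot\mid x_{t-1},\theta,\xi_t),\qquad y_t\sim g(\cdot\mid x_t,\theta,\xi_t),$$
where $f$ is a density with respect to a probability measure $\nu$ and $y_t\in\mathcal Y$. A model is *admissible* if the following hold for some $\varepsilon>0$.

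**Assumption 2.1 (Finite alphabet).** The set $\Sigma=\Omega\times\mathcal Y$ is finite, and $f,g$ do not depend on $t$.

**Assumption 2.2 (Strong mixing and positivity).** $\varepsilon\le f\le1/\varepsilon$ and $g\ge\varepsilon$.

**Assumption 2.3 (Lipschitz dependence).** $f$ and $g$ are $(1/\varepsilon)$-Lipschitz in $\theta$, uniformly in their other arguments.

### 2.2. Sequential Bayesian Experimental Design

Write $h_t=(\xi_{1:t},y_{1:t})$ for the history and $\pi_t$ for the posterior of $\theta$. The EIG $\mathcal I_t(\xi)$ is the mutual information between $\theta$ and $y_t$, given $h_{t-1}$ and $\xi_t=\xi$. Performance is measured by the total EIG,
$$\mathrm{TEIG}=\mathbb E\sum_{t=1}^T\mathcal I_t(\xi_t)=I(\theta;h_T).$$
Let $\mathrm{OPT}_T$ be its maximum over all policies. A policy is *near-greedy* if $\mathcal I_t(\xi_t)\ge\max_\xi\mathcal I_t(\xi)-T^{-2}$ at every step. Logarithms are natural unless a base is shown.

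### 2.3. Designers with Bounded Memory

A *designer with $S$ bits* keeps a state $W_t\in\{0,1\}^S$. It chooses $\xi_t$ as a function of $W_{t-1}$, and $W_t$ as a function of $(W_{t-1},y_t)$. These functions are arbitrary. They may depend on the model, on $t$ and $T$, and on an unlimited independent random seed, none of which counts as memory. The designer cannot reread past data.

## 3. Main Results

Throughout, let
$$\Psi(T)=d^{1/3}(\log T)^{2/3}.$$

### 3.1. A Recursive Summary

**Theorem 3.1.** *Let $C=12\log(2|\Sigma|+2)+54$. For every admissible model and all sufficiently large $T$, there is a deterministic, recursively updated summary of at most $\exp(C\Psi(T))$ bits with the following properties.*

1. *On every history of length at most $T$, it determines the posterior of $\theta$ within $T^{-2}$ in total variation and the EIG of every design within $T^{-2}/2$.*
2. *It implements a near-greedy designer, and also a designer with $\mathrm{TEIG}\ge\mathrm{OPT}_T-1/T$.*

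*Moreover, $\mathrm{OPT}_T\le(d/2+o(1))\log T$.*

The mixing constant $\varepsilon$ affects how large $T$ must be, but not $C$. The proof shows that all one-step log-likelihoods, as functions of $\theta$, lie close to a single linear space of dimension $\exp(O(\Psi(T)))$. The summary keeps their running sum in that space. Appendix A contains the details.

### 3.2. A Matching Lower Bound

Let $\mathsf C(a)=I(v;\sqrt a\,v+Z)$, where $v$ is a fair sign and $Z$ is an independent standard normal variable. This function is continuous, with $\mathsf C(a)\sim a/2$ as $a\to0$ and $\mathsf C(a)\to\log2$ as $a\to\infty$.

**Theorem 3.2.** *Fix $d\ge1$, $D\ge2$, $a>0$ and $\beta\in(0,1)$, and put $c=(1-\beta)^{2/3}/25$. There are an admissible model with $D$ designs and four outcomes, and horizons $T_1<T_2<\cdots$, along which the following hold with $P=(\beta+o(1))\frac d2\log_2T$.*

1. *Every near-greedy designer has $\mathrm{TEIG}\ge(\mathsf C(a)-o(1))P$.*
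2. *Every designer with at most $\exp(c\Psi(T))$ bits has $\mathrm{TEIG}\le(a/(2D)+o(1))P$.*
3. *Every estimate of $\pi_T$ computed from the final memory of a designer as in part 2 has expected total variation error $1-o(1)$.*

*The $o(1)$ terms are uniform over designers. In this model, $f$ takes values in $[0.7,1.3]$ and does not depend on the design, and $g$ does not depend on $\theta$. The prior is uniform on a compact set of positive Lebesgue measure.*

**Corollary 3.3.** *Fix $d\ge1$ and $\gamma\in(0,1)$. There is $c_\gamma>0$, depending only on $\gamma$, such that the following hold. Call a designer small if it has at most $\exp(c_\gamma\Psi(T))$ bits.*

1. *For some admissible model and infinitely many $T$, near-greedy designers collect at least $(1-\gamma)\frac d2\log T$ nats and small designers collect at most $\gamma\log T$.*
2. *For every $D\ge2$, there is an admissible model with $D$ designs in which, for infinitely many $T$, near-greedy designers collect $\Theta(\log T)$ nats and small designers collect at most $(1+\gamma)/D$ times as much.*

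*Proof.* Take $\beta=1-\gamma/2$. For part 1, choose $a$ so large that $\beta\,\mathsf C(a)>(1-\gamma)\log2$, and then choose $D$ large. For part 2, choose $a$ so small that $a/(2\mathsf C(a))<1+\gamma$. ∎

In the example, some digits of $\theta$ form a *key* that names the useful sensor. The history reveals the key through a weak parity correlation. A designer with too little memory misses this correlation and selects the useful sensor as often as random design does.

The exponent comes from balancing two attenuations. Our bounded kernel tracks one of $2^m$ words at a loss of $2^{-\Theta(m)}$ per step, hence $2^{-\Theta(m^2)}$ per word. Lipschitz dependence lets it consult $dm^2$ digits of $\theta$ at the same loss. Chaining $dm$ words therefore encodes a key of $dm^2$ bits with amplitude $2^{-\Theta(dm^3)}$. The key becomes detectable when $\log T\asymp dm^3$, so its length is of order $\Psi(T)$. Appendix B constructs the model, and Appendix C proves the theorem.

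### 3.3. Consequences for Nested Particle Filters

Our examples have filters that are Lipschitz in $\theta$ at each time, and observation probabilities bounded away from zero, as the consistency theorem of Pérez-Vieites et al. requires.

To make $g$ differentiable in the design, extend it affinely to the probability simplex over $\Omega$. A point of the simplex amounts to a random choice of sensor that goes unrecorded, so Theorem 3.2(2) still holds. The EIG is convex in this design, so a greedy policy can still use vertices.

An NPF with $M$ parameter particles, $N$ state particles each, and $B$ bits per particle is a designer with $O(MNB)$ bits. If $MNB$ is polylogarithmic in $T$, it suffers the losses of Corollary 3.3, whatever its jittering kernel, EIG estimator or optimizer.

## 4. Related Work

SMC² (Chopin et al., 2013) retains the history, whereas NPFs (Crisan and Míguez, 2018) discard it. Crisan and Míguez (2017) prove time-uniform convergence of NPFs under conditions close to Assumptions 2.2–2.3. They also assume that the parameter posterior forgets its initial law, which we do not assume.

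Accumulating the coefficients of an approximate log-likelihood is an established idea (Erol et al., 2013; Huggins et al., 2017), as is low-rank modeling of hidden transitions (Siddiqi et al., 2010). The new part of Theorem 3.1 is the dimension bound. It needs no smoothness in the state and only Lipschitz dependence on the parameter.

Berg et al. (2023) survey inference with limited memory. The closest result to our lower bound is due to Dagan and Shamir (2018), following Shamir (2014). They show that identifying one of $K$ parities with sufficiently small bias $\delta$, from $T$ independent samples with $S$ bits, requires $TS=\tilde\Omega(K/\delta^2)$. Lemma C.2 is a quantitatively weaker variant for a dependent, adaptively controlled stream, and it borrows their division of the stream into blocks. Their sample space grows with $K$, whereas ours is fixed and the latent dynamics supply the difficulty.

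Mossel and Roch (2005) embedded noisy parities in hidden Markov models to prove computational hardness. Our construction must additionally keep the kernel bounded and Lipschitz, and these constraints produce the exponent $2/3$. We know of no earlier superpolylogarithmic lower bound or subpolynomial upper bound on memory for admissible models.

## 5. Conclusions

For admissible SSMs, the worst-case memory of online BED is $\exp(\Theta(d^{1/3}(\log T)^{2/3}))$ bits. No constant-memory guarantee can cover this class, yet storing the history is never necessary at large horizons.

The results are asymptotic and have limits. The hard model is artificial, has infinitely many states, and is shown to be hard only at a sparse sequence of horizons. The upper bound needs a finite alphabet and is not a practical algorithm. The sharp constant in the exponent and the effect of higher smoothness remain undetermined.

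## A. Proof of Theorem 3.1

Implicit constants may depend on the model. For $\sigma=(\xi,y)\in\Sigma$, let $A_\sigma(\theta)$ be the operator on $L^2(\nu)$ with kernel
$$(x',x)\mapsto g(y\mid x',\theta,\xi)\,f(x'\mid x,\theta,\xi).$$
This kernel is Lipschitz in $\theta$ and takes values in $[\kappa,1/\kappa]$, where $\kappa=\varepsilon^2$. For a word $w=\sigma_1\cdots\sigma_n$, put $A_w=A_{\sigma_n}\cdots A_{\sigma_1}$ and $p_\theta(w)=\langle1,A_w(\theta)1\rangle$. This is the probability of the outcomes in $w$ under its designs, when the initial state has law $\nu$.

### A.1. Approximation of the Log-Likelihoods

**Lemma A.1.** *Fix $\theta$. If $H_1,\dots,H_n$ are possibly complex operators of norm at most $\eta$, then*
$$\left|\frac{\langle1,(A_{\sigma_n}+H_n)\cdots(A_{\sigma_1}+H_1)1\rangle}{p_\theta(w)}-1\right|\le(1+\kappa^{-9}\eta)^n-1.$$

*Proof.* For a nonempty word $w'$, changing one argument of the kernel of $A_{w'}$ changes its value by a factor of at most $\kappa^{-2}$. The kernel has mean $p_\theta(w')$, so $\|A_{w'}\|\le\kappa^{-4}p_\theta(w')$. This also holds for the empty word.

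Expand the product. A term with $s\ge1$ factors $H_j$ cuts $w$ into subwords $w_0,\dots,w_s$. Its modulus is at most $\eta^s\kappa^{-4(s+1)}\prod_jp_\theta(w_j)$. Replacing the $s$ kernels at the cuts by their lower bound $\kappa$ shows that $p_\theta(w)\ge\kappa^s\prod_jp_\theta(w_j)$. The term is therefore at most $(\kappa^{-9}\eta)^sp_\theta(w)$. Summing over terms proves the claim. ∎

**Lemma A.2.** *For all large $\Lambda$, there is a linear space $V$ of bounded measurable functions on $\Theta$ with*
$$\log\dim V\le\big(4\log(2|\Sigma|+2)+18\big)\,d^{1/3}\Lambda^{2/3}$$
*such that, for every word $w$ of length at most $\Lambda^2$, the function $\theta\mapsto\log p_\theta(w)$ is uniformly within $e^{-\Lambda}$ of an element of $V$.*

*Proof.* Put $\rho=(\Lambda/d)^{1/3}$, so that $d\rho^2=\Lambda/\rho=d^{1/3}\Lambda^{2/3}$. Partition $\Theta$ into at most $(2e^{\rho^2})^d$ cells of diameter at most $e^{-\rho^2}$. We construct a space on each cell and take the direct sum.

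**Decomposition.** Fix $\theta_0$ in a cell and write
$$A_\sigma(\theta)=B_\sigma+E_\sigma+\Delta_\sigma(\theta),\qquad \Delta_\sigma(\theta)=A_\sigma(\theta)-A_\sigma(\theta_0).$$
Here $B_\sigma$ is the singular value decomposition of $A_\sigma(\theta_0)$, truncated at rank $\lfloor e^{2\rho}\rfloor$. The Hilbert–Schmidt norm of $A_\sigma(\theta_0)$ is at most $1/\kappa$, so $\|E_\sigma\|\le e^{-\rho}/\kappa$. On the cell, $\|\Delta_\sigma(\theta)\|=O(e^{-\rho^2})$.

**Truncation.** For $w=\sigma_1\cdots\sigma_n$ with $n\le\Lambda^2$, define
$$G(s,z)=\Big\langle1,\prod_{j=n}^{1}\big(B_{\sigma_j}+sE_{\sigma_j}+z\Delta_{\sigma_j}(\theta)\big)1\Big\rangle.$$
On the polydisc $|s|\le e^{\rho/2}$, $|z|\le e^{\rho^2/2}$, each factor differs from $A_{\sigma_j}(\theta_0)$ by $O(e^{-\rho/2})$. Since $\Lambda^2e^{-\rho/2}\to0$, Lemma A.1 gives $|G/p_{\theta_0}(w)-1|\le1/2$ there.

Hence $F=\log(G/p_{\theta_0}(w))$ is analytic and bounded by one on the polydisc. By Cauchy's estimate, its coefficient of $s^az^b$ satisfies
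$$|F_{ab}|\le e^{-a\rho/2-b\rho^2/2}.$$
Also, $F(1,1)=\log p_\theta(w)-\log p_{\theta_0}(w)$. Keeping only the terms with
$$a\le a_0=4\Lambda/\rho,\qquad b\le b_0=4\Lambda/\rho^2$$
changes $F(1,1)$ by $O(e^{-2\Lambda})$, which is at most $e^{-\Lambda}$.

**Dependence on the parameter.** Let $\mathcal S$ consist of the function $1$ and the retained left and right singular vectors of all the $B_\sigma$. Then $\log|\mathcal S|\le2\rho+O(1)$.

An *atom* is a function $\theta\mapsto\langle\phi,H_1\cdots H_r\psi\rangle$, where $\phi,\psi\in\mathcal S$, each $H_j$ is some $E_\sigma$ or $\Delta_\sigma(\theta)$, and at least one is a $\Delta$. A *monomial of type $(a,b)$* is a possibly empty product of atoms containing, in total, at most $a$ operators $E$ and at most $b$ operators $\Delta$.

In the coefficient $G_{ab}$ of $s^az^b$ in $G$, expand every $B_\sigma$ into rank-one operators. Each resulting term factors into scalars, and each scalar is an atom or is independent of $\theta$. Thus $G_{ab}$, as a function of $\theta$, lies in the span of the monomials of type $(a,b)$.

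The coefficient $G_{00}$ is positive and independent of $\theta$. Expanding $\log(G/G_{00})$ expresses $F_{ab}$, for $(a,b)\ne(0,0)$, as a linear combination of products of coefficients $G_{a'b'}$ whose indices sum to $(a,b)$. Types add under multiplication, so $F_{ab}$ lies in the same span. Therefore the monomials of type $(a_0,b_0)$ span a suitable space, which does not depend on $w$.

**Counting.** Such a monomial has at most $b_0$ atoms. It is specified by a string of at most $a_0+2b_0$ operators and separators, together with at most $2b_0$ elements of $\mathcal S$. The logarithm of the number of monomials is at most
$$(a_0+2b_0)\log(2|\Sigma|+2)+2b_0\log|\mathcal S|\le\big(4\log(2|\Sigma|+2)+16+o(1)\big)\Lambda/\rho.$$
The number of cells adds $(1+o(1))\Lambda/\rho$. ∎

### A.2. The Summary and Its Accuracy

Take $\Lambda=5\log T$ and $\ell=\lfloor\Lambda^2\rfloor$.

**Forgetting.** Two filters with the same parameter and arbitrary initial laws, run on the same $n$ symbols, differ by at most $(1-\varepsilon^2)^n$ in total variation (Cappé et al., 2005, Chapter 4). Indeed, given the symbols, the state is a Markov chain whose every transition dominates $\varepsilon^2$ times a probability measure that does not depend on the current state.

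Let $L_t(\theta)=p(y_t\mid\theta,\xi_t,h_{t-1})\in[\varepsilon,1]$. For $t\ge\ell$, let $w_t$ be the last $\ell$ symbols, and let $w_t^-$ omit the final one. For large $T$, forgetting gives
$$\big|\log L_t(\theta)-\log p_\theta(w_t)+\log p_\theta(w_t^-)\big|\le e^{-\Lambda}.\tag{1}$$
By Lemma A.2, we can choose $\lambda(w_t)\in V$, depending only on $w_t$, uniformly within $3e^{-\Lambda}$ of $\log L_t$.

**Update.** Fix an $e^{-\Lambda}$-net, in the supremum norm, of the ball of radius $T\log(1/\varepsilon)+1$ in $V$. By the volume bound, we can choose it so that a net point takes $O(\dim V\log T)$ bits.

The summary stores the first $\ell-1$ symbols, the last $\ell$ symbols, and a function $s_t$. Set $s_t=0$ for $t<\ell$. Thereafter, let $s_t$ be a net point nearest to $s_{t-1}+\lambda(w_t)$. By induction, the function being rounded stays in the ball, and
$$\Big\|s_t-\sum_{\tau=\ell}^t\log L_\tau\Big\|_\infty\le4te^{-\Lambda}\le4T^{-4}.$$
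Since $5^{2/3}<3$, the total memory is at most $\exp(C\Psi(T))$ bits for large $T$.

Multiply the prior by $e^{s_t}$ and by the exact likelihood of the stored initial symbols, and normalize. The result $\widehat\pi_t$ is within $O(T^{-4})$ of $\pi_t$ in total variation. The last $\ell$ symbols determine every conditional state filter within $e^{-\Lambda}$.

**Information gains.** Fix a history and a deterministic continuation policy $\alpha$ of at most $T$ steps. Let $P_\theta$ be the conditional law of its outcomes. Its information gain is
$$J(\alpha)=H\Big(\int P_\theta\,\pi_t(d\theta)\Big)-\int H(P_\theta)\,\pi_t(d\theta).$$
Define $\widehat J(\alpha)$ using $\widehat\pi_t$ and the approximate filters. Every outcome sequence has probability at least $\varepsilon^T$, and on such laws the entropy is $O(T)$ and is $O(T)$-Lipschitz in total variation. Hence
$$|\widehat J(\alpha)-J(\alpha)|=O(T^{-3})\le T^{-2}/2.$$
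One-step policies give part 1 and the near-greedy designer.

For the other designer, maximize $\widehat J$ over the remaining horizon at each step and play the first design. By the chain rule, $J$ is an expected sum of one-step EIGs, so its maximum obeys Bellman's equation. Each chosen design has optimal continuation value within $T^{-2}$ of the best. Summing over $T$ steps gives a loss of at most $1/T$.

**The information ceiling.** The function $\log p_\theta(w)$ is $O(|w|)$-Lipschitz, and the same holds for any initial law. With (1), this gives
$$|L_t(\theta)-L_t(\theta')|=O(\ell\|\theta-\theta'\|+e^{-\Lambda}).$$
Take a net of $\Theta$ with mesh $1/(\ell\sqrt T)$. Because $L_t\ge\varepsilon$, under any policy the law of $h_T$ at $\theta$ has Kullback–Leibler (KL) divergence $O(1)$ from its law at the nearest net point. Comparison with the uniform mixture over the net gives $I(\theta;h_T)\le d\log(\ell\sqrt T)+O(1)$. ∎

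## B. The Hard Model

### B.1. Model Description

**Levels.** The model superposes levels $i=1,2,\dots$, each governed by an integer $m=m_i$. Suppressing the level index, set
$$q=dm,\qquad \ell=(q+1)m,\qquad K=2^{qm},\qquad p=2^{-i-1},$$
$$P=\Big\lceil\frac{5\beta}{1-\beta}d^2m^3\Big\rceil,\qquad\delta=2^{-5m^2(q+1)-P/d},\qquad T=\Big\lceil\frac{aP}{p\delta^2}\Big\rceil.$$
Choose $m_1$ sufficiently large in terms of $d,D,a,\beta$, and put $m_{i+1}=T_i+1$. Then $p\ge1/m$, and
$$\log_2T=\frac{10+o(1)}{1-\beta}\,dm^3.$$
Substitution gives $P=(\beta+o(1))\frac d2\log_2T$. Since $(\log2)/(4(10\log2)^{2/3})>1/25$, it also gives, for large $i$,
$$\exp(c\Psi(T))\le K^{1/4}.\tag{2}$$

**Parameter.** Deal an infinite sequence of independent fair bits cyclically to the $d$ coordinates of $\theta$. A coordinate receiving $\omega_1,\omega_2,\dots$ has value
$$\sum_{n\ge1}\omega_n(l_{n-1}-l_n),\qquad l_n=2^{-n-1}\Big(1+\frac1{n+1}\Big).$$
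It is uniform on a Cantor set of measure $1/2$, whose gaps at depth $n$ have length $2^{-n}/(n(n+1))$.

The levels use consecutive portions of the bit sequence. Each takes first a *key* $k=(k^1,\dots,k^q)\in(\{0,1\}^m)^q$, and then a *payload* $v\in\{\pm1\}^P$. All earlier levels together use at most $m$ bits. The gap lengths imply that
$$k\ne k'\ \Rightarrow\ \|\theta-\theta'\|\ge2^{-2m^2},\qquad (k,v)\ne(k',v')\ \Rightarrow\ \|\theta-\theta'\|\ge2^{-2m^2-P/d}.\tag{3}$$
Let $\Omega=\{0,\dots,D-1\}$, and let $b(k)$ be $k$, read as an integer, modulo $D$. For a bit string $k$ and a sign string $U$ of the same length, write $\chi_k(U)=\prod_rU_r^{k_r}$.

**Observations.** An outcome is a pair $y_t=(u_t,z_t)\in\{\pm1\}^2$. With the convention $u_t=1$ for $t\le0$, define
$$U_t=(u_{t-\ell},\dots,u_{t-m-1}),\qquad V_t=(u_{t-m},\dots,u_{t-1}).$$
Level $i$ is *active* at a time $t>\ell$ if $(u_{t-1},\dots,u_{t-i})=(1,\dots,1,-1)$. At most one level is active at a time.

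An active time is a *pilot time* if $u_{t-i-1}=1$, and a *payload time* otherwise. At a payload time, the remaining $m-i-1$ entries of $V_t$, read as an integer modulo $P$, select an index $j$. Define a function of $V_t$ and the design by
$$s(V_t,\xi)=\begin{cases}1&\text{at a pilot time},\\ v_j\,\mathbf 1\{\xi=b(k)\}&\text{at a payload time with index }j,\\0&\text{otherwise}.\end{cases}$$
For fair signs $u_t$, pilot and payload times each have probability $p$. Each payload index has probability $(1+o(1))p/P$.

### B.2. Realization as an SSM

**Lemma B.1.** *There is an admissible SSM, with $f$ and $g$ as described in Theorem 3.2, whose observations have the following law. The $u_t$ are independent fair signs, independent of $\theta$. Given $\theta$, the whole sequence $u$, and $h_{t-1}$, the sign $z_t$ under design $\xi$ has mean*
$$\mu_t(\xi)=\sum_{\text{levels}}\mathbf 1\{t>\ell\}\,\delta\,\chi_k(U_t)\,s(V_t,\xi).\tag{4}$$

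*Proof.* **Registers.** Each level has sign-valued registers $e_{n,r,w}$, where $1\le n\le q+1$, $1\le r\le m$ and $w\in\{\pm1\}^m$. Initially they are independent and fair.

Given the current registers $e$, draw a fair sign $u$. Then draw the new registers independently, giving $e'_{n,r,w}$ the mean
$$2^{-2m}\,\mathbf 1\{u=w_r\}\times\begin{cases}1&n=r=1,\\ e_{n,r-1,w}&r>1,\\ 2^{-3m^2}\sum_{w'}\chi_{k^{n-1}}(w')\,e_{n-1,m,w'}&r=1<n.\end{cases}$$
Independently, draw a sign $z^\xi$ for each $\xi\in\Omega$, with mean
$$\sum_{\text{levels}}2^{-3m^2-P/d}\sum_ws(w,\xi)\,e_{q+1,m,w}.$$
For the moment, let design $\xi$ report $(u,z^\xi)$.

**Law of the observations.** Order the $\ell$ stages $(n,r)$ lexicographically. Each stage depends only on the previous stage at the previous time. Thus, given $\theta$ and the sequence $u$, the registers split into independent diagonals, one for each level and output time $t$. A diagonal affects only the output at its own time.

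If $t\le\ell$, the diagonal starts from the initial registers and has mean zero. Otherwise it reads the consecutive blocks $B^1,\dots,B^{q+1}$ of $(U_t,V_t)$. By induction on $n$, its register $e_{n,m,w}$ has conditional mean
$$2^{-2m^2n-3m^2(n-1)}\,\mathbf 1\{w=B^n\}\prod_{n'<n}\chi_{k^{n'}}(B^{n'}).$$
Taking $n=q+1$ gives (4).

**Regularity.** Write $o=(u,z^0,\dots,z^{D-1})$. With respect to the uniform product measure, $(e',o)$ has a density $Q(e',o\mid e,\theta)$. It is the product of the factors $1+\text{mean}\times\text{value}$ over the registers and the signs $z^\xi$.

The absolute means sum to at most $\sum_i(\ell2^{-m}+D2^{-2m^2})$. By (3), their Lipschitz constants in $\theta$ sum to at most $\sum_i(q2^{1-m^2}+D2^{1+m-m^2})$. For large $m_1$, both sums are at most $1/20$. Hence $0.9\le Q\le1.1$, and $Q$ is $1$-Lipschitz in $\theta$.

**Observation noise.** Let $\bar Q(e'\mid e,\theta)$ be the uniform average of $Q$ over $o$. Take the state to be $x=(e,\tilde o)$, with uniform reference measure and uniform initial law, and set
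$$f(e',\tilde o'\mid e,\tilde o,\theta)=2Q(e',\tilde o'\mid e,\theta)-\bar Q(e'\mid e,\theta)\in[0.7,1.3].$$
Under design $\xi$, report $(\tilde u,\tilde z^\xi)$ with probability $1/2$, and a uniform pair otherwise. Then $g\in\{1/8,5/8\}$.

The average of $f$ over $\tilde o'$ is $\bar Q$, and $\frac12f+\frac12\bar Q=Q$. Since $f$ ignores $\tilde o$, the registers and reported outcomes have exactly the law analyzed above. The model is admissible with $\varepsilon=1/8$. ∎

## C. Proof of Theorem 3.2

Fix a level $i$ and its horizon $T=T_i$. All limits are as $i\to\infty$. Higher levels contribute nothing to (4) before time $T+1$. By conditioning on the seed, we may assume that the designer is deterministic. Pilot and payload times now refer to level $i$. A *hit* is a payload time at which $\xi_t=b(k)$.

### C.1. The Key in the History and in the Memory

**Lemma C.1.** *Let $T'=\lfloor T/\sqrt m\rfloor$. There is an estimator $\widehat k(h_{T'})$ whose error probability tends to zero, uniformly over designers.*

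*Proof.* Use maximum likelihood on the pilot outcomes, whose law does not depend on the designs. For $k'\ne k$, let $N_{k'}$ count the pilot times up to $T'$ with $\chi_{k'}(U_t)\ne\chi_k(U_t)$.

Each $t>\ell$ is counted with probability $p/2$, and the indicators are $\ell$-dependent. Chebyshev's inequality gives
$$\mathbb P(N_{k'}<T'p/4)=O\big(\ell/(T'p)\big)=o(1/K).$$
Given $u$, the Bhattacharyya bound shows that $k'$ is at least as likely as $k$ with probability at most $(1-\delta^2)^{N_{k'}/2}$. The total error is at most $o(1)+K\exp(-\delta^2T'p/8)$. This tends to zero because $\delta^2T'p\asymp m^{5/2}$, while $\log K\asymp m^2$. ∎

For the next lemma, fix the lower-level digits, the payload, and $b\in\Omega$. Let $\mathbb P_k$ be the law given by (4) with key $k$ and with $b$ in place of $b(k)$. Let $\mathbb P_\circ$ be the law with the level-$i$ term deleted. It does not depend on $k$, $v$ or $b$. Put $\overline W_t=(W_t,u_{t-\ell+1:t})$.

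**Lemma C.2.** *If $S\le K^{1/4}$ and $i$ is large, then for every $t\le T$,*
$$\frac1K\sum_k\mathrm{KL}\big(\mathbb P_\circ^{\overline W_t}\,\big\|\,\mathbb P_k^{\overline W_t}\big)\le K^{-1/5}.$$

*Proof.* Split $1,\dots,t$ into at most $\lceil T/n\rceil$ blocks of length at most $n=\lfloor\sqrt K\rfloor$. Under each law, the values of $\overline W$ at block boundaries form a Markov chain. By data processing and the chain rule, it suffices to bound the divergence of each transition.

Fix a block and its starting value, and let $\overline W'$ be its final value. Expectations below are under $\mathbb P_\circ$, conditional on the starting value.

**Linearization.** Put $\zeta_\tau=\mathbf 1\{\tau>\ell\}\,z_\tau\,s(V_\tau,\xi_\tau)$. Given the past, $\zeta_\tau$ is either identically zero or a fair sign. The likelihood ratio of the block is
$$\Lambda_k=\prod_\tau\big(1+\delta\chi_k(U_\tau)\zeta_\tau\big)=1+\delta\sum_U\chi_k(U)A_U+R_k,\qquad A_U=\sum_{\tau:\,U_\tau=U}\zeta_\tau.$$
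For large $i$ we have $K\delta\le1$, so $|R_k|\le(n\delta)^2\le\delta$ and $|\Lambda_k-1|\le1/2$.

The likelihood ratio of $\overline W'$ is $r_k=\mathbb E[\Lambda_k\mid\overline W']$. Since $-\log r\le1-r+(r-1)^2$ for $r\ge1/2$, the divergence of the transition is at most $\mathbb E(r_k-1)^2$. Parseval's identity, with the Euclidean norm, gives
$$\frac1K\sum_k\mathbb E(r_k-1)^2\le2\delta^2\,\mathbb E\big\|\mathbb E[A\mid\overline W']\big\|^2+2\delta^2.\tag{5}$$
Write $A=A'+A''$, where $A'$ includes only the first occurrence of each value of $U_\tau$ in the block.

**Repeated values.** After the first $\ell$ steps of the block, $U_\tau$ consists of signs drawn within the block. For each earlier $\tau'$, it equals $U_{\tau'}$ with probability $1/K$. This holds even if the windows overlap, since each sign, revealed in time order, must match an earlier one. Whether a time is a repetition is determined by its past. Orthogonality of martingale increments therefore gives
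$$\mathbb E\|A''\|^2\le\ell+n^2/K\le\ell+1.$$

**First occurrences.** Each coordinate of $A'$ receives at most one fair sign. The exponential supermartingale gives $\mathbb Ee^{\langle\phi,A'\rangle}\le e^{\|\phi\|^2/2}$ for every vector $\phi$.

For an event $F$ of positive probability, take $\phi=\mathbb E[A'\mid F]$. Jensen's inequality gives $\mathbb P_\circ(F)e^{\|\phi\|^2}\le e^{\|\phi\|^2/2}$, so $\|\phi\|^2\le2\log(1/\mathbb P_\circ(F))$. Averaging over the values of $\overline W'$ yields
$$\mathbb E\big\|\mathbb E[A'\mid\overline W']\big\|^2\le2H(\overline W')\le2(S+\ell).$$

**Summation.** The right side of (5) is at most $2\delta^2(4S+6\ell+3)$. Summing over blocks gives $O(T\delta^2K^{-1/4})$. Finally, $T\delta^2=O(Pm)$ is polynomial in $m$, whereas $K=2^{dm^2}$. ∎

Apply Pinsker's inequality, sum over the $D$ values of $b$, and average over the other digits. For the actual model, we obtain
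$$\mathrm{TV}\big(\mathrm{law}(k,\overline W_t),\ \mathrm{Unif}\otimes\mathbb Q_t\big)\le DK^{-1/10},\tag{6}$$
where $\mathbb Q_t$ is the law of $\overline W_t$ with level $i$ deleted. By (2), this applies to the designers in parts 2 and 3.

### C.2. Designers with Small Memory

**Part 2.** Whether $t$ is a hit is a function of $(k,\overline W_{t-1})$. Under the product law in (6), its probability is at most $p(1/D+1/K)$. Since $p\ge1/m$, the expected number of hits is at most $(1+o(1))Tp/D$.

Let $\omega_<$ denote the lower-level digits. The history depends on $\theta$ only through $(\omega_<,k,v)$, so
$$I(\theta;h_T)\le(m+dm^2)\log2+I(v;h_T\mid\omega_<,k).$$
The first term is $o(P)$. The second is at most the expected divergence from the law in which the level-$i$ payload signals are deleted, since that law does not depend on $v$. By the chain rule, each hit contributes $(1+o(1))\delta^2/2$ to this divergence, and other times contribute zero. As $Tp\delta^2=(1+o(1))aP$, part 2 follows.

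**Part 3.** Let $\Theta_k$ be the set of parameters having the true key. By (6), any estimate $\widehat\pi(W_T)$ satisfies
$$\mathbb E\,\widehat\pi(\Theta_k)\le1/K+DK^{-1/10}.$$
On the other hand, Lemma C.1 gives
$$\mathbb E\,\pi_T(\Theta_k)=\mathbb E\sum_{k'}\pi_T(\Theta_{k'})^2\ge\mathbb P(\widehat k=k)^2\to1.$$
The difference of these expectations bounds the expected total variation error from below.

### C.3. Near-Greedy Designers

**Selection of the useful design.** Choose $\eta\to0$ with $\eta\ge1/m$ and $\eta^2\ge\mathbb P(\widehat k\ne k)$. For $t\ge T'$, the posterior probability that the key differs from $\widehat k$ is a nonnegative martingale with mean at most $\eta^2$. By Doob's inequality, with probability $1-o(1)$ the true key has posterior mass at least $1-\eta$ throughout $[T',T]$. Call this event $G$.

For a sign with conditional mean $\mu(\theta)$, Pinsker's inequality and the $\chi^2$ bound against a fair sign give
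$$\tfrac12\mathrm{Var}(\mu)\le I(\theta;\text{sign})\le\mathbb E\mu^2.$$
On $G$, at a payload time $t>T'$ with index $j$, it follows that
$$\mathcal I_t(\xi)\le\delta^2\eta\quad(\xi\ne b(k)),\qquad \mathcal I_t(b(k))\ge\tfrac12(1-\eta)\,\delta^2\,\mathrm{Var}(v_j\mid h_{t-1},k).$$
For large $i$, we have $\eta\le1/2$ and $\delta^2\eta\ge T^{-2}$. A near-greedy designer must therefore score a hit whenever this variance exceeds $8\eta$.

**Number of hits.** Fix $a'\in(0,a)$ and put $n=\lfloor a'/\delta^2\rfloor$. For each $j$, draw in advance signs that, given $\theta$, are independent with mean $\delta v_j$. Use them as the successive values of $z_t\chi_k(U_t)$ at hits with index $j$. Let $Y_N$ be the sum of the first $N$ of them.

Given the key, the likelihood factorizes over payload digits. After $N$ hits with index $j$, the posterior variance of $v_j$ is therefore
$$\cosh^{-2}(Y_N\operatorname{artanh}\delta).$$
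Since $n\delta^2\le a'$, Kolmogorov's inequality shows that $\max_{N\le n}\delta|Y_N|$ is bounded in probability. With probability $1-o(1)$, the variance exceeds $8\eta$ for all $N\le n$.

The number of payload times with index $j$ in $(T',T]$ has mean $(1+o(1))a/\delta^2$. Its variance is at most $2\ell+1$ times its mean, so it exceeds $n$ with probability $1-o(1)$. Combining these events with $G$, the number $N_j$ of hits with index $j$ is at least $n$ with probability $1-o(1)$, uniformly in $j$ and in the designer.

**Part 1.** The statistic $Z_j=n^{-1/2}Y_{\min(n,N_j)}$ is a function of $(h_T,k)$. By the central limit theorem, $(v_j,Z_j)$ converges in law to $(v_j,\sqrt{a'}\,v_j+Z)$, uniformly in $j$ and in the designer. Mutual information is lower semicontinuous under weak convergence, so
$$I(v_j;h_T,k)\ge\mathsf C(a')-o(1).$$
The payload digits are independent of one another and of $k$. Hence
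$$I(\theta;h_T)\ge I(v;h_T\mid k)=I(v;h_T,k)\ge\sum_jI(v_j;h_T,k)\ge(\mathsf C(a')-o(1))P.$$
Letting $a'\uparrow a$ proves part 1 and completes the proof of Theorem 3.2. ∎
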